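# A Short Proof of Weak Convergence of the Cyclic Algorithm for the Split Common Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Peng and Liu introduced a cyclic algorithm for the split common fixed point problem of finitely many demicontractive mappings in Hilbert spaces. We give a short, self-contained proof that it converges weakly to a solution, assuming solvability, demiclosedness at zero and their step size conditions. The two halves of each iteration are read as consecutive steps of one recursion, so that one estimate and one passage to the limit handle both families of mappings. As in the note of Wang and Cui, continuity is not assumed.

**Keywords:** split common fixed point problem, demicontractive mapping, cyclic algorithm, weak convergence.

## 1 Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, and let $A:H_1\to H_2$ be a bounded linear operator. The convex feasibility problem asks for a point common to finitely many closed convex sets; see the survey [1]. In the split feasibility problem of Censor and Elfving [6], one constraint is placed on the point and another on its image:

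$$\text{find } x\in C \text{ with } Ax\in Q, \tag{1.1}$$

where $C\subset H_1$ and $Q\subset H_2$ are closed and convex. Byrne's CQ algorithm [3] treats (1.1) using only $A$, $A^*$ and the projections onto $C$ and $Q$. A version of the problem with several sets in each space appears in [7].

Censor and Segal [8] replaced the sets by the fixed point sets of mappings $U_1,\dots,U_p:H_1\to H_1$ and $T_1,\dots,T_r:H_2\to H_2$. The resulting split common fixed point problem (SCFP) is to find a point of

$$\Omega=\Big\{x\in\bigcap_{i=1}^p\operatorname{Fix}(U_i)\;:\;Ax\in\bigcap_{j=1}^r\operatorname{Fix}(T_j)\Big\}. \tag{1.2}$$

They considered directed operators, for which Wang and Xu [16] later studied cyclic algorithms. Moudafi [11] treated demicontractive mappings when $p=r=1$. Tang, Peng and Liu [13] extended his method to arbitrary $p$ and $r$.

**Algorithm 1.** [13] Choose $x_0\in H_1$ and positive parameters $\gamma$ and $\alpha_n$. For $n\ge0$, put $i(n)=(n \bmod p)+1$, $j(n)=(n \bmod r)+1$ and

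$$u_n=x_n+\gamma A^*(T_{j(n)}-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nU_{i(n)}u_n .$$

**Theorem 1.** [13, Theorem 2] *Suppose that $\Omega\ne\emptyset$, that each $U_i$ is $\beta_i$-demicontractive and that each $T_j$ is $\mu_j$-demicontractive, where $\beta_i,\mu_j\in(0,1)$. Suppose also that these mappings are continuous and that all $I-U_i$ and $I-T_j$ are demiclosed at zero. Write $\beta=\max_i\beta_i$ and $\mu=\max_j\mu_j$, and let $\lambda$ be the spectral radius of $A^*A$. If $0<\gamma<(1-\mu)/\lambda$ and $\delta<\alpha_n<1-\beta-\delta$ for some $\delta>0$ and all $n$, then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $\Omega$.*

The closest earlier work is the note of Wang and Cui [15], who gave a simpler proof of Theorem 1 and removed the continuity assumption. That improvement of the statement is theirs. Cegielski [4, Example 2.14] observed, for $p=r=1$, that any demicontractivity constants below $1$ may be allowed. Theorem 2 below includes both improvements.

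Our contribution is the arrangement of the proof. The step from $u_n$ to $x_{n+1}$ has the same form as the step from $x_n$ to $u_n$, with the identity in place of $A$. We therefore study the single sequence $x_0,u_0,x_1,u_1,\dots$ and never compose the two steps. We then sample this sequence once per period, so that the same weakly convergent subsequence verifies all $p+r$ constraints. No result on relaxations, compositions or Fejér-monotone sequences has to be quoted.

The individual ingredients are known. The common form of the two steps is the Landweber-type operator of [5]. Counting the identity among the linear operators is customary for problems with multiple output sets; see, for example, [14]. Shifting a subsequence by a bounded number of steps is a classical way to handle cyclic control [1, 2, 16]. The argument for uniqueness of the weak cluster point goes back to Opial [12].

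## 2 Preliminaries

Our notation is as follows:

(i) $\to$ and $\rightharpoonup$ denote strong and weak convergence;

(ii) $\omega_w(y_k)$ is the set of weak limits of subsequences of $\{y_k\}$.

In the next two definitions, $S$ maps a real Hilbert space $H$ into itself.

**Definition 1.** Let $\kappa<1$. The mapping $S$ is *$\kappa$-demicontractive* if

$$\|Sx-q\|^2\le\|x-q\|^2+\kappa\|x-Sx\|^2,\qquad x\in H,\ q\in\operatorname{Fix}(S). \tag{2.1}$$

Writing $Sx-q=(x-q)-(x-Sx)$ and expanding the square turns (2.1) into

$$2\langle x-Sx,\,x-q\rangle\ge(1-\kappa)\|x-Sx\|^2, \tag{2.2}$$

which is the form used by Măruşter [10].

**Definition 2.** The mapping $I-S$ is *demiclosed at zero* if $v_k\rightharpoonup v$ and $(I-S)v_k\to0$ together imply $Sv=v$.

We use only the following textbook facts about Hilbert spaces. A bounded linear operator $B$ preserves weak convergence, $\|B^*\|=\|B\|$, and the spectral radius of $B^*B$ is $\|B\|^2$. Every bounded sequence has a weakly convergent subsequence. Consequently, a bounded sequence with at most one weak cluster point converges weakly.

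## 3 Main Results

Throughout this section, $\Omega\neq\emptyset$, each $U_i$ is $\beta_i$-demicontractive and each $T_j$ is $\mu_j$-demicontractive. Inequality (2.1) persists when $\kappa$ increases, so we may use the common constants $\beta=\max_i\beta_i<1$ and $\mu=\max_j\mu_j<1$. We assume that, for some $\delta>0$,

$$\gamma>0,\qquad \gamma\|A\|^2<1-\mu,\qquad \delta\le\alpha_n\le1-\beta-\delta\quad(n\ge0). \tag{3.1}$$

Put $z_{2n}=x_n$, $z_{2n+1}=u_n$ and

$$(B_m,S_m,t_m,\kappa_m)=\begin{cases}(A,\;T_{j(n)},\;\gamma,\;\mu), & m=2n,\\ (I,\;U_{i(n)},\;\alpha_n,\;\beta), & m=2n+1.\end{cases}$$

Then $q\in\Omega$ if and only if $B_mq\in\operatorname{Fix}(S_m)$ for every $m$, and Algorithm 1 reads

$$z_{m+1}=z_m-t_mB_m^*e_m,\qquad\text{where } e_m=(I-S_m)B_mz_m. \tag{3.2}$$

**Lemma 1.** *Under the assumptions above, $\{\|z_m-q\|\}$ is nonincreasing for each $q\in\Omega$. Moreover, $\|e_m\|\to0$ and $\|z_{m+1}-z_m\|\to0$.*

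*Proof.* Let $q\in\Omega$. By (3.2), and by (2.2) applied to $S_m$,

$$\begin{aligned}\|z_{m+1}-q\|^2&=\|z_m-q\|^2-2t_m\langle e_m,\,B_mz_m-B_mq\rangle+t_m^2\|B_m^*e_m\|^2\\ &\le\|z_m-q\|^2-t_m\big(1-\kappa_m-t_m\|B_m\|^2\big)\|e_m\|^2 .\end{aligned} \tag{3.3}$$

By (3.1), the factor $t_m(1-\kappa_m-t_m\|B_m\|^2)$ is a positive constant for even $m$ and is at least $\delta^2$ for odd $m$. Hence $\{\|z_m-q\|\}$ is nonincreasing. It therefore converges, and (3.3) forces $\|e_m\|\to0$. Since $t_m\|B_m\|$ is bounded, (3.2) gives $\|z_{m+1}-z_m\|\to0$. $\square$

**Theorem 2.** *Let each $U_i$ be $\beta_i$-demicontractive and each $T_j$ be $\mu_j$-demicontractive, where $\beta_i,\mu_j<1$, and let all $I-U_i$ and $I-T_j$ be demiclosed at zero. If $\Omega\ne\emptyset$ and (3.1) holds, then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $\Omega$.*

*Proof.* The pairs $(B_m,S_m)$ repeat with period $N=2pr$. Put $y_k=z_{kN}$. By Lemma 1, $\{y_k\}$ is bounded and, for each fixed $l\ge0$,

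$$z_{kN+l}-y_k\to0\qquad(k\to\infty). \tag{3.4}$$

Suppose that $y_k\rightharpoonup w$ along a subsequence. Along the same subsequence, (3.4), periodicity and Lemma 1 give, for every $l$,

$$B_lz_{kN+l}\rightharpoonup B_lw,\qquad (I-S_l)B_lz_{kN+l}=e_{kN+l}\to0 .$$

By demiclosedness, $B_lw\in\operatorname{Fix}(S_l)$ for every $l$. Thus $\omega_w(y_k)\subset\Omega$.

Now let $w,w'\in\omega_w(y_k)$. Both points lie in $\Omega$, so by Lemma 1 the quantity

$$2\langle y_k,\,w-w'\rangle=\|y_k-w'\|^2-\|y_k-w\|^2+\|w\|^2-\|w'\|^2$$

converges. Its limit equals both $2\langle w,w-w'\rangle$ and $2\langle w',w-w'\rangle$, whence $w=w'$.

Therefore $y_k\rightharpoonup w$ for some $w\in\Omega$. Applying (3.4) with $l=0,\dots,N-1$ gives $z_m\rightharpoonup w$, and in particular $x_n=z_{2n}\rightharpoonup w$. $\square$

**Remark 1.** Since $\lambda=\|A\|^2$, the hypotheses of Theorem 1 imply those of Theorem 2. Thus Theorem 1 is proved in full.

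**Remark 2.** The argument removes the following parts of earlier proofs.

(i) *Separate treatment of the two families.* In [13] there is a relaxation lemma for the $U_i$ and a second computation for the $T_j$, followed by separate bounds for $x_{n+1}-x_n$ and $u_{n+1}-u_n$. Cui and Wang [9], who treat $p=r=1$ with an adaptive step size, also prove and combine two estimates. Here (3.3) is the only estimate.

(ii) *Transfer of residuals between iterates.* The proof in [13] passes through the assertions that $(I-T_j)Ax_n\to0$ and $(I-U_i)u_n\to0$ along the whole sequence, for every $i$ and $j$. Continuity is invoked there, although in infinite dimensions the inference as written calls for uniform continuity on bounded sets. Here a residual is needed only at the iterate where the algorithm computes it.

(iii) *Quoted convergence and composition results.* Both [13] and [9] finish by citing a theorem on Fejér-monotone sequences, which is replaced above by one identity. The derivation for $p=r=1$ in [4, Example 2.14] quotes results on the Landweber transform and on relaxations, three results on compositions, and a general convergence theorem. None of these is used here.

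Only the abstract of [15] was available to us, so this comparison does not include a line-by-line check against that note.
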